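# Nearest Neighbor Discrimination: A Short Proof of Consistency

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

An observation $Z$ comes from one of two populations, with densities $f$ and $g$, and we have to say which. If the densities are known, we fix $c>0$ and choose the first population when $f(Z)>cg(Z)$. This is the likelihood ratio procedure $L(c)$. Suppose instead that we have only independent samples $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ from the two populations. Fix and Hodges [1] proposed to take the $k$ pooled observations nearest to $Z$, to count the numbers $M$ of $X$'s and $N$ of $Y$'s among them, and to choose the first population when $M/m>cN/n$.

Their justification replaces the observations by their distances from $Z$, and rests on the following result, Theorem 4 of [1].

> Suppose that $X$ and $Y$ are non-negative, with densities $f$ and $g$ that are positive and continuous at $0$. Write $U$ for the $k$-th smallest pooled observation, and $M$, $N$ for the numbers of $X$'s and $Y$'s in $[0,U]$. If $m/n$ stays bounded away from $0$ and $\infty$, while $k\to\infty$, $k/m\to0$ and $k/n\to0$, then $M/(mU)\to f(0)$ and $N/(nU)\to g(0)$ in probability.

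Were $U$ a constant, $M$ would be binomial and Chebyshev's inequality would suffice. The difficulty is that the window $[0,U]$ depends on the points being counted. Three methods are commonly used against difficulties of this kind.

(i) *Bracketing.* The proof in [1] traps $U$ between two constants close to $k/(mf(0)+ng(0))$. It then traps $M$ between the counts at these constants, divides opposite bounds, and lets the gap close. Even with its bookkeeping removed, this argument uses a law of large numbers for both samples at both constants. The case of a vanishing density is left to a separate argument, which is omitted.

(ii) *Exact distributions.* For a single sample, the probability content of the window has a beta distribution; see Loftsgaarden and Quesenberry [2] and Biau and Devroye [3]. For a single sample with random labels, the setting also of Stone's theorem [4], one may condition on the distance to the next neighbor, as Chaudhuri and Dasgupta [5] do. These arguments use identically distributed observations, which the pooled observations are not. For two samples, Noshad, Moon, Sekeh and Hero [6] use Poissonization, under smoothness and positivity assumptions.

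(iii) *Inversion.* For a single sample $M=k$, and $k/(mU)\ge\gamma$ exactly when the fixed window $[0,k/(\gamma m)]$ holds at least $k$ points. For such passages to fixed windows, see Moore and Yackel [7] and Devroye and Wagner [8]. This is the most direct method, but as it stands it needs a constant numerator.

Our observation is that inversion still works when the numerator is random. For each level $\gamma$ there is a window, *determined by the $Y$'s alone*, whose density estimate lies on the same side of $\gamma$ as $M/(mU)$. This is an exact statement about the data (Section 3). Given the $Y$'s, the number of $X$'s in the new window is binomial, and the theorem follows from the inequalities of Markov and Chebyshev (Section 4). We do not have to approximate $U$ or $M$, and we need no law of large numbers for the $Y$'s.

The same proof covers vanishing densities. It also covers unbalanced samples, provided that $km/n$ and $kn/m$ tend to infinity. In Section 5 we deduce that the procedure is consistent with $L(c)$, assuming that $f(Z)=cg(Z)$ has probability zero and that the distance satisfies a regularity condition. Euclidean distance satisfies it for all Lebesgue densities.

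Two other ideas should be credited. Exchanging a question about an estimate for a question about a crossing point is the principle of Groeneboom's switch relation [9]. Counting one sample below a threshold set by the other goes back at least to Mathisen [10]. We know of no earlier statement of the comparison in Section 3.

## 2. Consistency and the choice of $k$

Limits are taken as $m,n\to\infty$, with $k=k(m,n)$ a positive integer. An estimate is consistent if it converges in probability to the quantity estimated. For procedures we use the notion introduced in [1]. The observation $Z$ is always independent of the samples.

**Definition 1.** A sequence of procedures is *consistent with* $L(c)$ if the probability that it classifies $Z$ as $L(c)$ does tends to $1$, whichever population $Z$ comes from.

When both densities are to be estimated, we shall require

$$
\frac km\to0,\qquad \frac kn\to0,\qquad \frac{km}{n}\to\infty,\qquad \frac{kn}{m}\to\infty. \tag{1}
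$$

The last two conditions together imply $k\to\infty$. When $m/n$ is bounded away from $0$ and $\infty$, they are equivalent to it. Thus (1) holds under the assumptions of [1].

## 3. A window determined by one sample

In this section the observations are any $m+n\ge k$ distinct positive numbers. Let $A(s)$ and $B(s)$ be the numbers of $X$'s and $Y$'s in $[0,s]$. Then

$$
U=\min\{s: A(s)+B(s)\ge k\},\qquad M=A(U)=k-B(U).
$$

Fix $\gamma>0$. To find out whether $M/(mU)$ exceeds $\gamma$, we replace the count $A(s)$ in the definition of $U$ by the straight line $\gamma ms$:

$$
T=\min\{s: \gamma ms+B(s)\ge k\}. \tag{2}
$$

The minimum exists because $B$ is right-continuous, and $0<T\le k/(\gamma m)$. The $X$'s do not enter (2).

**Lemma 1.** *Either*

$$
\gamma mU<\gamma mT\le M\le A(T)\qquad\text{or}\qquad \gamma mU\ge\gamma mT\ge M\ge A(T).
$$

*Consequently*

$$
\frac{A(T)}{mT}<\gamma\ \Longrightarrow\ \frac{M}{mU}\le\gamma,
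\qquad\qquad
\frac{A(T)}{mT}>\gamma\ \Longrightarrow\ \frac{M}{mU}>\gamma. \tag{3}
$$

*Proof.* The two cases are $U<T$ and $U\ge T$. Since $M=A(U)$, only the middle inequalities need proof. If $U<T$, every $s$ in $[U,T)$ satisfies $\gamma ms<k-B(s)\le k-B(U)=M$, and we let $s\uparrow T$. If $U\ge T$, then $\gamma mT\ge k-B(T)\ge k-B(U)=M$. Each hypothesis in (3) excludes one chain, and the other chain gives the conclusion. ∎

## 4. Consistency of the density estimates

**Theorem 2.** *Let $X$ and $Y$ be non-negative, with continuous distribution functions $F$ and $G$. Suppose that $F(s)/s\to a<\infty$ and $G(s)=O(s)$ as $s\downarrow0$. If $k\to\infty$, $k/m\to0$ and $km/n\to\infty$, then $M/(mU)\to a$ in probability.*

*Proof.* With probability one the observations are positive and distinct. Fix $\gamma>0$ and define $T$ by (2).

The window shrinks, since $T\le k/(\gamma m)\to0$. Also $mT\to\infty$ in probability: for fixed $K>0$ and $k>\gamma K$, Markov's inequality gives

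$$
P(mT\le K)=P\{B(K/m)\ge k-\gamma K\}\le\frac{nG(K/m)}{k-\gamma K}=O\!\left(\frac{n}{km}\right)\to0 .
$$

Given the $Y$'s, $T$ is a constant and $A(T)$ is binomial with parameters $m$ and $F(T)$. So $A(T)/(mT)$ has conditional mean $F(T)/T$, which tends to $a$. Its conditional variance is at most $(F(T)/T)/(mT)$, which tends to $0$ in probability. By Chebyshev's inequality given the $Y$'s, followed by bounded convergence,

$$
\frac{A(T)}{mT}\to a\quad\text{in probability.}
$$

Now (3) shows that $P\{M/(mU)\le\gamma\}\to1$ for every $\gamma>a$, and that $P\{M/(mU)>\gamma\}\to1$ for every positive $\gamma<a$. Since $M/(mU)\ge0$, this is the assertion. ∎

**Corollary 3.** *Let $X$ and $Y$ be non-negative, with densities $f$ and $g$ continuous from the right at $0$. Under (1), $M/(mU)\to f(0)$ and $N/(nU)\to g(0)$ in probability. In particular, Theorem 4 of [1] holds.*

*Proof.* We have $F(s)/s\to f(0)$ and $G(s)/s\to g(0)$. Apply Theorem 2, and apply it again with the samples interchanged. ∎

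*Remarks.* (a) The proof never divides by $f(0)$ or $g(0)$, so either or both may vanish. For estimating $f(0)$, the ratio $G(s)/s$ need not even have a limit.

(b) Apart from the absence of ties, we used only that the $Y$'s are positive, that they are independent of the $X$'s, and that $EB(s)=O(ns)$. Hence $B$ may count the observations from several other populations together, with $n$ their total number.

(c) The condition $km/n\to\infty$ cannot be dropped. Suppose that $a>0$, $G(s)/s\to b\in(0,\infty)$, $k\to\infty$ and $k/n\to0$, but that $km/n$ is bounded. Put $s=2k/(bn)$. Then $EB(s)\sim2k$, so $P\{B(s)\ge k\}\to1$. Meanwhile $F(s)\to0$ and $mF(s)$ is bounded, so $P\{A(s)=0\}=(1-F(s))^m$ stays away from $0$. When both events occur, $M=0$.

## 5. Consistency of the discrimination procedure

We return to populations with Lebesgue densities $f$ and $g$ on $\mathbb R^p$. "Almost every $z$" will mean every $z$ outside a set having probability zero under both populations. Thus $f(z)+g(z)>0$ for almost every $z$.

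Let nearness be measured by a measurable function $\rho(x,z)\ge0$. Write $F_z$ and $G_z$ for the distribution functions of $\rho(X,z)$ and $\rho(Y,z)$, and put $H_z=F_z+G_z$. The distances must carry information about the likelihood ratio at $z$. For instance, a function $\rho$ of the first coordinates alone sees only the marginal distributions.

**Definition 2.** The function $\rho$ is *regular* for $f$ and $g$ if, for almost every $z$, $H_z$ is continuous on $\mathbb R$, $H_z(r)>0$ for $r>0$, and

$$
\frac{F_z(r)}{H_z(r)}\to\eta(z):=\frac{f(z)}{f(z)+g(z)}\qquad\text{as } r\downarrow0 .
$$

This includes the situation of [1]. There $F_z$ and $G_z$ are assumed to have densities that are continuous and not both zero at $0$, and the values of these densities at $0$ are tacitly taken to be proportional to $f(z)$ and $g(z)$.

If $f$ and $g$ are continuous at almost every $z$, then any metric that gives the usual topology, and whose spheres have measure zero, is regular. Indeed, the averages of $f$ and $g$ over small balls about $z$ tend to $f(z)$ and $g(z)$.

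Euclidean distance is regular for arbitrary $f$ and $g$. This follows from Lebesgue's differentiation theorem: the averages of an integrable function over Euclidean balls shrinking to their center $z$ tend to its value at $z$, outside a set of Lebesgue measure zero. This use of differentiation is standard, as is the device below of measuring balls by their probability; see [3] and [5].

**Theorem 4.** *Let $\rho$ be regular for $f$ and $g$, and suppose that $f(z)\ne cg(z)$ for almost every $z$. Let $M$ and $N$ count the $X$'s and $Y$'s among the $k$ observations nearest to $Z$. Under (1), the procedure that chooses the first population when $M/m>cN/n$ is consistent with $L(c)$.*

*Proof.* Fix $z$ as in Definition 2, with $f(z)\ne cg(z)$, and replace each distance $r$ by $H_z(r)$. For $0<s<2$, let $r(s)$ be the largest solution of $H_z(r)=s$. Then $r(s)\downarrow0$ as $s\downarrow0$.

The new variables have distribution functions $F_z(r(s))$ and $G_z(r(s))$, whose sum is $s$. These functions are therefore continuous, and by Definition 2 their ratios to $s$ tend to $\eta(z)$ and $1-\eta(z)$. Since $H_z$ is non-decreasing and the new variables almost surely have no ties, $M$ and $N$ are unchanged.

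Let $U$ be the $k$-th smallest of the new variables. Theorem 2, applied to each sample in turn, gives

$$
\frac1U\left(\frac Mm-c\,\frac Nn\right)\to\eta(z)-c\bigl(1-\eta(z)\bigr)=\frac{f(z)-cg(z)}{f(z)+g(z)}
$$

in probability. The limit is not zero, and its sign determines the decision of $L(c)$. So the probability of agreement, given $Z=z$, tends to $1$ for almost every $z$. Integrating over either distribution of $Z$ completes the proof, by bounded convergence. ∎
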